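# Lexicographic Value Iteration without Proper Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Lexicographic MDP (LMDP), the priority among objectives depends on the state, and each objective allows some slack. Wray, Zilberstein, and Mouaddib proved that Lexicographic Value Iteration (LVI) converges to a unique fixed point if the state partitions converge one after another. We remove this assumption by giving the agent a random clock. For every LMDP with positive slack, LVI on the clocked model converges to a unique fixed point, settles on its actions after polynomially many iterations, and meets the original slack bound. In exchange, up to $\epsilon$ of the slack goes unused, and each step follows a default policy with probability at most $\rho$. The clock size does not depend on the number of states or objectives, and its dependence on $\epsilon$, $\rho$, and the discount factor is asymptotically optimal. We also construct deterministic controllers that never use the default. Their size is exponential only in the number of objectives, which we prove unavoidable.

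## 1 Introduction

Many planning problems have several objectives whose importance changes with the situation. A semi-autonomous car may put travel time first while its driver is alert, and driving effort first once the driver tires. Wray, Zilberstein, and Mouaddib (2015) introduced LMDPs to express such preferences, and LVI to solve them. Their main theorem, that LVI converges to a unique fixed point, rests on a *proper partitions* assumption: the partition with the largest error converges first and then stays fixed. This is a condition on the run of the algorithm, and it can fail when the process moves back and forth between two partitions.

Later work handled slack under a single global ordering through constrained MDPs (Pineda, Wray, and Zilberstein 2015; Miura, Wray, and Zilberstein 2022). With several orderings, an LMDP behaves like a general-sum turn-based game. In general-sum games value iteration need not converge (Kearns, Mansour, and Singh 2000) and may cycle (Zinkevich, Greenwald, and Littman 2005). Stationary equilibria are PPAD-hard to approximate, even in the turn-based case (Daskalakis, Golowich, and Zhang 2023; Jin, Muthukumar, and Sidford 2023; Hansen and Nie 2025).

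Two remedies are known for games with scalar payoffs. Truncated backward induction gives an approximate equilibrium for the start of play (Jin, Muthukumar, and Sidford 2023), but covering $t$ further steps costs $t$ further backups. Set-valued dynamic programming covers all steps, at a cost exponential in the number of players (Abreu, Pearce, and Stacchetti 1990; Gan and Majumdar 2025). Neither solves the discontinuous equations of LVI. We know of no earlier convergence guarantee for LVI with arbitrary partitions.

We propose a clock that counts down through a finite-horizon plan and restarts the plan with a small probability at each step. Our main contribution, Proposition 3, is that this recovers the conclusion of the original theorem for every partition structure. With $m$ actions and discount factor $\gamma$, the clock has
$$H=\Big\lceil \frac{10\,m\,\ln(1/\rho)}{\epsilon(1-\gamma)^3}\Big\rceil$$
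active phases, and the policy is computed with $H$ sweeps of the state space. For two actions and small $\rho$, this size is optimal up to an absolute constant. We also give a deterministic construction and show that its exponent has the right order.

Two ideas come from game theory. Uniqueness spreads from one committed phase to all others, as in the infection arguments of Rubinstein (1989) and Weinstein and Yildiz (2007). The deterministic construction merges plans with nearly equal values, as do Kalai and Stanford (1988).

Section 2 defines the model and the algorithm. Section 3 proves the slack bound, convergence, and an equilibrium property. Section 4 gives the lower bounds, and Section 5 concludes.

## 2 Problem Definition

**Definition 1** (Wray, Zilberstein, and Mouaddib 2015). An **LMDP** consists of:

- a set $S$ of $n$ states and a set $A$ of $m$ actions;
- transition probabilities $T(s,a,s')$ and a discount factor $\gamma\in(0,1)$;
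- expected rewards $r_i(s,a)\in[0,1]$ and slacks $\delta_i$ for objectives $i=1,\dots,k$;
- a partition $S_1,\dots,S_\ell$ of $S$, with an ordering $o_j$ of the objectives for each $S_j$.

The reward range is only a normalization. Let $D=1/(1-\gamma)$, so that policy values lie in $[0,D]$. All norms are max norms.

We fix a *tolerance* $0<\epsilon\le\min\{1,\delta_1,\dots,\delta_k\}$; an objective with zero slack must first be granted slack $\epsilon$. We also fix an arbitrary *default policy* $\pi_0:S\to A$. The next definition adds memory to the agent and leaves its environment unchanged.

**Definition 2.** An **extension** of an LMDP consists of:

- a finite set of *nodes*, each lying above a state and inheriting its rewards and ordering, with at least one node above every state;
- transition probabilities $P(x,a,y)$ such that, for $x$ above $s$, the nodes above $s'$ receive total probability $T(s,a,s')$;
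- *thresholds* $\theta_i(x)\in[(1-\gamma)(\delta_i-\epsilon),\,(1-\gamma)\delta_i]$;
- a set of *idle* nodes, where only the default action is available. The other nodes are *active*.

Its *memory* is the largest number of nodes above one state.

A stationary policy of an extension is a finite-state controller for the LMDP. The LMDP itself is the extension with memory one, no idle nodes, and thresholds $(1-\gamma)\delta_i$. We use two other kinds.

A **clock extension** has nodes $(s,z)$, where the *phase* $z$ follows a Markov chain independently of states and actions. The phase alone determines whether a node is idle. The *idle rate* is $\sup_t\Pr(z_t\text{ is idle})$, measured from a designated initial phase.

A **deterministic extension** has no idle nodes, and the current node, the action, and the next state determine the next node.

### Lexicographic Value Iteration

Let $A_1(x)$ be the set of actions available at $x$. For $q=1,\dots,k$, with $i$ the objective of rank $q$ at $x$, the equations of LVI are
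$$Q_i(x,a)=r_i(x,a)+\gamma\sum_y P(x,a,y)V_i(y),\tag{1}$$
$$V_i(x)=\max_{a\in A_q(x)}Q_i(x,a),\tag{2}$$
$$A_{q+1}(x)=\Big\{a\in A_q(x):\max_{b\in A_q(x)}Q_i(x,b)-Q_i(x,a)\le\theta_i(x)\Big\}.\tag{3}$$
We call the difference in Equation 3 the *gap* of $a$. A solution $V$ of these equations is a *fixed point*.

An **LVI sequence** starts from any $V^0$ with entries in $[0,D]$. Each $V^t$ is then given by Equations 1–3, where every value on the right of Equation 1 is read from either $V^{t-1}$ or $V^t$. Reading only $V^{t-1}$ is a *sweep*. Reading $V^t$ within the current partition and $V^{t-1}$ outside it is the outer iteration of Wray et al., with its inner loops run to convergence. Considering the largest and smallest entries shows that all iterates and all fixed points have entries in $[0,D]$.

Some extension is needed, as a variant of the games of Zinkevich, Greenwald, and Littman (2005) shows. Let $\gamma=1/2$ and $\delta_1,\delta_2<1/4$. Take two states and a sink with zero rewards:

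| State | Ordering | *pass* | *quit* |
|---|---|---|---|
| $u$ | 1, 2 | to $v$, reward $(0,0)$ | to the sink, reward $(1/4,1)$ |
| $v$ | 2, 1 | to $u$, reward $(1,0)$ | to the sink, reward $(0,1/4)$ |

Any fixed point has $V_2(u)\le1$ and hence $V_2(v)\le1/2$. If $\mathit{quit}\in A_2(u)$, then $V_2(u)=1$, so $A_2(v)=\{\mathit{pass}\}$ and $V_1(v)\ge1$. This removes *quit* from $A_2(u)$. If $\mathit{quit}\notin A_2(u)$, then $V_2(u)\le1/4$, so $A_2(v)=\{\mathit{quit}\}$ and $V_1(v)=0$. This puts *quit* in $A_2(u)$. Thus the LMDP has no fixed point.

### Restarted LVI

Let
$$\beta=\frac{(1-\gamma)\epsilon}{10m},\qquad p=(1-\gamma)^2\beta .$$
Since $pD=(1-\gamma)\beta$, these constants satisfy
$$\gamma(2\beta+pD)=\gamma(3-\gamma)\beta\le2\beta.\tag{4}$$
Algorithm 1 performs $H$ sweeps on the original states and places each threshold away from the current gaps.

**Algorithm 1** Restarted LVI

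```
U^0 ← value of the default policy
for c = 1, ..., H and each s ∈ S do
    Q^c_i(s,a) ← r_i(s,a) + γ Σ_s' T(s,a,s') U^(c−1)_i(s'), for all i, a
    A^c_1(s) ← A
    for q = 1, ..., k, with i the objective of rank q at s, do
        U^c_i(s) ← max of Q^c_i(s,a) over a ∈ A^c_q(s)
        gap(a) ← U^c_i(s) − Q^c_i(s,a), for a ∈ A^c_q(s)
        cut [(1−γ)(δ_i−ε), (1−γ)δ_i] into m equal pieces
        θ^c_i(s) ← midpoint of a piece with no gap in its interior
        A^c_(q+1)(s) ← {a ∈ A^c_q(s) : gap(a) ≤ θ^c_i(s)}
    end for
end for
return the thresholds θ^c and the sets A^c
```

At most $m-1$ gaps are positive, so a suitable piece exists. Each piece has length $10\beta$, so every gap is at least $5\beta$ from the chosen threshold. After evaluating $\pi_0$, the algorithm uses $O(Hn^2mk)$ arithmetic operations.

**Definition 3.** The **restart extension** is the clock extension with phases $0,\dots,H$ and initial phase $H$. From phase $c$, the clock moves to $H$ with probability $p$ and to $\max\{c-1,0\}$ otherwise. Phase $0$ is idle and has arbitrary admissible thresholds. For $c\ge1$, node $(s,c)$ is active and has thresholds $\theta^c(s)$.

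## 3 Theoretical Analysis

The analysis has three parts. We first check that fixed points of extensions keep the slack guarantee. We then prove convergence, and finally interpret the policies as equilibria.

### Strong Bound on Slack

The first result is Proposition 1 of Wray et al., restated for extensions. Let $A^{(i)}(x)$ denote $A_q(x)$ for the rank $q$ of objective $i$ at $x$. These are the actions that the objectives ranked above $i$ permit.

**Proposition 1.** Let $V$ be a fixed point of an extension, and let $\pi(x)\in A_{k+1}(x)$ for all $x$. Then $V_i$ is the optimal value of objective $i$ over all history-dependent policies that choose from the sets $A^{(i)}$. Moreover, $0\le V_i(x)-V_i^\pi(x)\le\delta_i$ for every $i$ and $x$.

*Proof.* Equations 1 and 2 for objective $i$ are the Bellman equations of the MDP with action sets $A^{(i)}$. This gives the first claim and $V_i^\pi\le V_i$. By Equation 3, $V_i(x)-Q_i(x,\pi(x))\le(1-\gamma)\delta_i$. Hence
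$$\|V_i-V_i^\pi\|\le(1-\gamma)\delta_i+\gamma\|V_i-V_i^\pi\|,$$
which rearranges to the stated bound. □

### Convergence Properties

The obstacle to convergence is that a small change in values can change an action set. The thresholds of Algorithm 1 prevent this near the computed values.

**Proposition 2.** Fix $s$ and $c\ge1$. Evaluate Equations 2 and 3 with $A_1=A$, thresholds $\theta^c(s)$, and any $Q$-values within $2\beta$ of $Q^c(s,\cdot)$. Then the resulting sets are $A^c_q(s)$, and the resulting values are within $2\beta$ of $U^c(s)$.

*Proof.* Suppose the sets agree at rank $q$, as they do for $q=1$. The maximum at that rank changes by at most $2\beta$, so each gap changes by at most $4\beta$. Each gap was at least $5\beta$ from the threshold, so the sets agree at rank $q+1$. □

We can now prove the main result.

**Proposition 3.** Take any LMDP, tolerance $\epsilon$, default policy, and $\rho\in(0,1)$. Let
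$$H=\lceil p^{-1}\ln(1/\rho)\rceil,\qquad t_1=H+\lceil D\ln(1/p)\rceil .$$
The restart extension has idle rate at most $\rho$ and exactly one fixed point $V^*$. Every LVI sequence on it satisfies
$$\|V^t-V^*\|\le D\gamma^{\,t-t_1}\qquad\text{for all }t\ge t_1.$$
At $V^*$, and in every iteration $t\ge t_1$, the action sets at active nodes are those returned by Algorithm 1.

*Proof.* The clock is in phase $0$ only if it has made at least $H$ moves and none of the last $H$ was a restart. This has probability at most $(1-p)^H\le\rho$.

Fix an LVI sequence, and define
$$e_t(c)=\max_{s,i}|V_i^t(s,c)-U_i^c(s)|,\qquad t_0=\lceil D\ln(1/p)\rceil.$$
We show by induction on $c$ that
$$e_t(c)\le2\beta\qquad\text{for all }t\ge t_0+c.\tag{5}$$

In phase $0$ only the default action is available, and $U^0$ satisfies the evaluation equations of $\pi_0$. A restart has probability $p$, and any two values differ by at most $D$. Therefore
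$$e_t(0)\le\gamma\max\{e_{t-1}(0),e_t(0)\}+pD .$$
Subtracting $\beta$ and using $pD=(1-\gamma)\beta$ gives
$$e_t(0)-\beta\le\gamma\max\{e_{t-1}(0)-\beta,\ e_t(0)-\beta\}.$$
Thus the positive part of $e_t(0)-\beta$ shrinks by a factor $\gamma$ in each iteration, and $e_t(0)\le\beta+\gamma^tD$. For $t\ge t_0$ we have $\gamma^tD\le pD\le\beta$. This proves Equation 5 for $c=0$.

Now let $c\ge1$ and $t\ge t_0+c$. By induction, both $V^{t-1}$ and $V^t$ are within $2\beta$ of $U^{c-1}$ in phase $c-1$. From phase $c$, the clock moves there with probability $1-p$. Hence every $Q$-value used at $(s,c)$ in iteration $t$ differs from the corresponding entry of $Q^c(s,\cdot)$ by at most $\gamma(2\beta+pD)$, whatever the values in phase $H$ are. By Equation 4, this is at most $2\beta$. Proposition 2 gives $e_t(c)\le2\beta$ and shows that the sets used are $A^c_q(s)$.

It follows that all iterations $t\ge t_1$ use the same action sets, and that these sets do not depend on the sequence. With the sets frozen, Equations 1 and 2 describe $k$ ordinary MDPs. Let $V^*$ collect their optimal values. For $t\ge t_1$,
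$$\|V^t-V^*\|\le\gamma\max\{\|V^{t-1}-V^*\|,\|V^t-V^*\|\},$$
so $\|V^t-V^*\|\le\gamma\|V^{t-1}-V^*\|$. This gives the stated rate.

Taking limits in Equation 5 shows that $V^*$ is within $2\beta$ of $U^c$ in each phase $c$. By Equation 4 and Proposition 2, Equation 3 at $V^*$ returns the frozen sets, so $V^*$ is a fixed point. Finally, any fixed point forms a constant LVI sequence and must therefore equal $V^*$. □

The agent need not compute $V^*$. In state $s$ and phase $c\ge1$, it plays any action of $A^c_{k+1}(s)$, and Proposition 1 applies.

A slowly growing clock avoids the default forever with high probability. Let $H_j=\lceil p^{-1}\ln(j(j+1)/\rho)\rceil$. The *growing clock* has phases $(j,c)$ with $j\ge1$ and $0\le c\le H_j$, and it starts at $(1,H_1)$. It behaves as in Definition 3, except that a restart leads from $(j,c)$ to $(j+1,H_{j+1})$.

**Proposition 4.** With the growing clock, Equations 1–3 have exactly one bounded solution. Its action sets at active nodes are those of Algorithm 1. With probability at least $1-\rho$, the clock is never idle. Executing the first $t\ge1$ steps requires $O(p^{-1}\log(2t/\rho))$ sweeps in total.

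*Proof.* A bounded solution has entries in $[0,D]$. The proof of Equation 5 did not use the destination of a restart, so it applies with $e_t(c)$ taken as a supremum over $j$ as well. Every bounded solution therefore uses the sets of Algorithm 1. It then equals the unique bounded solution $V^*$ of the Bellman equations with those sets frozen.

Conversely, a maximum over a fixed set is nonexpansive, so the same induction puts $V^*$ within $2\beta$ of $U^c$ in each phase $(j,c)$. By Equation 4 and Proposition 2, $V^*$ also satisfies Equation 3.

The probability of ever being idle is at most
$$\sum_j(1-p)^{H_j}\le\sum_j\frac{\rho}{j(j+1)}=\rho.$$
During the first $t$ steps we have $j\le t+1$, so $H_{t+1}$ sweeps suffice. □

When $k$ is small, both randomness and idleness can be removed. Convergence is then local.

**Proposition 5.** Let $M=(1+\lfloor1/p\rfloor)^k$. From $nM$ sweeps of Algorithm 1, one can construct a deterministic extension with memory at most $M$, together with a vector $L$. Sweeps started at $L$ converge at rate $\gamma$ to a fixed point, and their action sets never change.

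*Proof.* Run Algorithm 1 with $H=nM$. Define the *cell* of $v\in[0,D]^k$ as $(\lfloor v_i/(pD)\rfloor)_{i\le k}$. There are at most $M$ cells. Let
$$X_t=\{(s,\operatorname{cell}(U^c(s))):s\in S,\ t\le c\le H\}.$$
The $nM+1$ sets $X_0\supseteq\dots\supseteq X_H$ have sizes between $1$ and $nM$. Hence $X_t=X_{t+1}$ for some $t<H$. Take this set as the set of nodes.

For each node $x=(s,z)$, choose $c(x)\in\{t+1,\dots,H\}$ such that $U^{c(x)}(s)$ has cell $z$. Give $x$ the thresholds $\theta^{c(x)}(s)$, and put $L(x)=U^{c(x)}(s)$. When the next state is $s'$, let the next node be
$$y=\big(s',\operatorname{cell}(U^{c(x)-1}(s'))\big).$$
This is a node because it belongs to $X_t$. By construction, $\|L(y)-U^{c(x)-1}(s')\|\le pD$.

Suppose $\|V-L\|\le2\beta$. By Equation 4, the $Q$-values at $x$ are within $2\beta$ of $Q^{c(x)}(s,\cdot)$. By Proposition 2, a sweep uses the sets $A_q^{c(x)}(s)$ and returns a vector within $2\beta$ of $L$. The sweep thus maps this closed ball into itself. It is a $\gamma$-contraction there because its action sets are constant, so Banach's theorem applies. □

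### Relation to Other Models

Wray et al. view the partitions as players in a normal form game. Our policies have a corresponding equilibrium property, which holds from every node and against history-dependent deviations.

**Proposition 6.** Let $V$ and $\pi$ be as in Proposition 1, and let $i=o_j(q)$. Suppose player $j$ chooses freely from $A_q(x)$ at nodes above $S_j$, while $\pi$ is followed elsewhere. Then player $j$ gains at most $\delta_i$ in objective $i$, from any starting node.

For a clock with idle rate $\rho$, started in its initial phase, also allowing arbitrary actions at idle nodes raises this bound by at most $\rho D^2$.

*Proof.* The action $\pi(x)$ belongs to all the action sets at $x$. The deviating policy therefore always chooses from $A^{(i)}$. By Proposition 1, its value is at most $V_i\le V_i^\pi+\delta_i$.

For the second claim, the inequality $Q_i(x,a)\le V_i(x)$ can fail for the chosen action only at an idle node, and then by at most $D$. The expected discounted number of idle steps is at most $\rho D$. □

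## 4 Worst-Case Domains

We evaluate the constructions analytically on two families of LMDPs. The first bounds the size of clocks from below, and the second does so for deterministic extensions.

### The Relay Domain

Let $D\ge2$ be an integer, let $\epsilon\le1/12$, and let $\delta_1=\delta_2=\delta\in[\epsilon,1]$. The states are $u_1,u_2,w_1,w_2$ and a sink. States $u_j$ and $w_j$ rank objective $j$ first. Write $j'=3-j$.

At $u_j$, the action *quit* pays $(1-\gamma)(\delta+\epsilon)$ to objective $j$ and enters the sink. The action *pass* pays $1$ to objective $j'$, and it moves to $u_{j'}$ with probability $1-\gamma$ and to $w_j$ otherwise. At $w_j$, both actions behave as *pass* does at $u_j$. All other rewards are zero, and the default action is *quit*.

The proof below uses sets of phases that sustain a second solution, in the spirit of the cohesive sets of Morris (2000).

**Proposition 7.** Suppose a clock extension of the relay domain has $H$ active phases, idle rate $\rho$, and only one fixed point. Then
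$$\rho\,(1+HD)\ge\exp\!\big(-4-180\,\epsilon(1-\gamma)^3H\big).$$

*Proof.* Let $C$ be the transition matrix of the clock, and put
$$\Gamma=(1-\gamma^2)\sum_{t\ge1}\gamma^{2(t-1)}C^t,\qquad \kappa=9\epsilon/D^2\le3/16 .$$
The value of the default policy is a fixed point. Under it, *pass* at $u_j$ is worth $0$ in objective $j$, so its gap exceeds every admissible threshold.

*Step 1: Every nonempty set $Y$ of active phases contains a phase $z$ with $\Gamma(z,Y)<\kappa$.* Suppose some $Y$ does not. With $\lambda=1/(1-\gamma^2)$, define
$$W_j(w_{j'},z)=\lambda,\qquad W_j(u_{j'},z)=\lambda\mathbf 1[z\in Y],\qquad W_j(w_j,z)=\gamma(1-\gamma)\lambda^2\,\Gamma(z,Y),$$
and let the other entries of $W$ be zero. Consider the complete lattice of vectors $V$ with $W\le V\le D$ that vanish above the sink.

A sweep is monotone on this lattice. Indeed, *quit* has constant $Q$-values, so raising $V$ can only help *pass* survive the first filter at $u_j$. The second-ranked value there is the $Q$-value of *pass* if it survives, and is zero otherwise.

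A sweep also preserves the lattice. The identity $1+\gamma^2\lambda=\lambda$ preserves the lower bound at $w_{j'}$, and the identity $\Gamma=(1-\gamma^2)C+\gamma^2C\Gamma$ preserves it at $w_j$. For $z\in Y$,
$$Q_j((u_j,z),\mathit{pass})\ge W_j(w_j,z)\ge\frac{\gamma D}{(1+\gamma)^2}\,\kappa\ge2(1-\gamma)\epsilon,$$
where we used $\gamma\ge1/2$. The gap of *pass* is therefore at most $(1-\gamma)(\delta-\epsilon)$. It survives, and objective $j'$ receives a value of at least $\lambda$ at $(u_j,z)$.

A monotone self-map of a complete lattice has a fixed point (Tarski 1955). This fixed point is positive for objective $j'$ at $(u_j,z)$ with $z\in Y$, where the default policy has value zero. This contradicts uniqueness.

*Step 2: The clock descends quickly.* Apply Step 1 repeatedly to list the active phases as $z_1,\dots,z_H$ with $\Gamma(z_h,\{z_h,\dots,z_H\})<\kappa$. Give $z_h$ height $h$, and give idle phases height $0$. Since $(1-\gamma^2)C\le\Gamma$, one step from an active phase fails to lower the height with probability at most $\kappa/(1-\gamma^2)\le1/(2D)$.

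Divide time into *rounds* whose lengths $\tau$ are independent of each other and of the clock, with $\Pr(\tau\ge t)=\gamma^{2(t-1)}$. One round has transition matrix $\Gamma$. Call a round from an active phase *bad* if it visits no idle phase and does not end lower. This has probability less than $\kappa$. Call it *good* if it visits an idle phase or ends at least $D$ lower.

We have $\Pr(\tau\ge D)\ge e^{-2}$. With probability at least $1/2$, the first $D-1$ steps all descend for as long as no idle phase has been visited. If none has been visited by then, the remainder is a fresh round, which ends lower with probability at least $1-\kappa$. A round is thus good with probability at least $e^{-2}(1-\kappa)/2>1/20$.

*Step 3: The clock reaches an idle phase.* Let $f(h)$ be the least probability, over starting phases of height at most $h$, of visiting an idle phase before completing a bad round. Put $f(h)=1$ for $h\le0$. If $f(h)<1$, take a minimizing phase, and let $g$ and $b$ be its probabilities of a good and a bad round. Then
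$$f(h)\ge g\,f(h-D)+(1-g-b)f(h).$$
In all cases it follows that $f(h)\ge f(h-D)/(1+20\kappa)$. Hence
$$f(H)\ge\exp\big(-20\kappa(H/D+1)\big)\ge\exp\big(-4-180\epsilon H/D^3\big).$$
Without a bad round, an idle phase is visited within $H$ rounds. Their total length is independent of the clock and has mean at most $HD$. The expected number of idle times in that period, including time zero, is at most $\rho(1+HD)$. This bounds $f(H)$ from above. □

Proposition 7 shows that each cost in Proposition 3 is needed:

- **Idleness.** No clock with idle rate zero gives a unique fixed point.
- **Size.** As $\rho\to0$, every such clock needs
$$H\ge(1-o(1))\,\frac{\ln(1/\rho)}{180\,\epsilon(1-\gamma)^3}.$$
This matches Proposition 3 for $m=2$ up to an absolute constant.
- **Tolerance.** Thresholds equal to $(1-\gamma)\delta$ are admissible for every $\epsilon$. Letting $\epsilon\to0$ shows that, with those thresholds, no clock size depending only on $m,\gamma,\delta,\rho$ suffices when $\rho$ is small relative to that size. In particular, no bound of the form $c(m,\gamma,\delta)\ln(1/\rho)$ holds.

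### The Counter Domain

The next result shows that the exponent in Proposition 5 must be linear in $k$.

**Proposition 8.** For all integers $k\ge3$ and $B\ge2$, there is an LMDP with $k$ objectives for which every deterministic extension with a fixed point has memory at least $B^{k-2}$. It has two actions, two partitions, deterministic transitions, $O(kB)$ states, $D=O(kB^2)$, and $\epsilon=1$.

For $B\ge k$ we have $1/p=O(B^9)$, so the required memory is $(1/p)^{\Omega(k)}$.

*Proof.* We treat the objectives as registers holding integers in $\{0,\dots,B\}$. One partition ranks them in a fixed order, and the other in the reverse order. We simulate two instructions, with constants $v,c_l\in\{0,\dots,B\}$:

- $\mathrm{Clear}(i)$ sets register $i$ to zero.
- $\mathrm{Raise}(i,v\mid i_1\le c_1,\,i_2\le c_2,\dots)$ replaces register $i$ by its maximum with $v$, provided all the tests hold. The tested registers must all precede $i$ in one of the two orderings.

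Take a program of $N\ge4$ instructions that clears every register at least once, and let $\gamma=1-1/(4BN)$. Create a state $s_t$ for instruction $t$, and a sink. The action *go* leads from $s_t$ to $s_{t-1}$, with $s_0=s_N$. The action *exit* leads to the sink.

At a Clear state, *go* pays $-B$ to objective $i$, and either ordering may be used. At a Raise state, *exit* pays $v$ to objective $i$ and $c_l-B-\frac12$ to each $i_l$. That state uses the ordering which puts its tests before $i$. All other rewards are zero.

We work with these unnormalized rewards and allow any thresholds in $[B+\frac34,B+1]$. To normalize, apply $r\mapsto\frac12+r/(2B+2)$ to every reward, and take $\delta_i=D/2$ and $\epsilon=1$. The admissible thresholds then correspond to a subinterval of the one above.

*Step 1: All values lie in $[0,B]$.* Consider a fixed point of a deterministic extension. Values above the sink are zero. All values are at most $B$, since *go* never pays a positive reward. At a Clear node, the gaps of *exit* are therefore at most $B$, so it survives every filter and all values are nonnegative. At a Raise node whose *go*-successor has nonnegative values, the same holds for *go*. Induction around the ring proves the claim.

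*Step 2: Each node executes its instruction.* By Step 1, *go* always survives. Every register other than the target $i$ thus receives $\gamma$ times its value at the *go*-successor. A Clear node gives its target the value zero. A Raise node gives its target the maximum of the discounted successor value and $v$ if *exit* survives the tests, and the discounted successor value otherwise. Untested registers cannot eliminate *exit*, because its gaps there are at most $B$.

Each register is cleared on every lap, so its value is $\gamma^av$ for some integers $0\le v\le B$ and $0\le a<N$. Call $v$ its *content*. Since $\gamma^N\ge1-1/(4B)$, both $\gamma^av$ and $\gamma^{a+1}v$ lie in $[v-\frac14,v]$. At a test $i_l\le c_l$, the gap of *exit* is therefore at most $B+\frac12$ if the content passes the test, and at least $B+\frac54$ if it fails. The contents at each node thus result from applying its instruction to the contents at its *go*-successor.

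*Step 3: The program counts.* Order the registers as $g,h,d_1,\dots,d_{k-2}$. An assignment $i'\leftarrow B-i$ is performed by $\mathrm{Clear}(i')$ followed by $\mathrm{Raise}(i',B-c\mid i\le c)$ for $c=0,\dots,B$. For $j=1,\dots,k-2$ in turn, run:

1. $g\leftarrow B-d_j$.
2. $\mathrm{Raise}(d_j,c+1\mid g\le B-c,\ d_1\le0,\dots,d_{j-1}\le0)$ for $c=0,\dots,B-1$.
3. $g\leftarrow B-d_j$, then $h\leftarrow B-g$, then $\mathrm{Clear}(d_j)$.
4. $\mathrm{Raise}(d_j,c\mid g\le B-c,\ h\le c)$ for $c=0,\dots,B-1$.

This program has $N=(k-2)(5B+7)$ instructions. Lines 3 and 4 reduce $d_j$ modulo $B$, so all digits are below $B$ at every node above $s_N$. For such digits, lines 1 and 2 add one to $d_j$ exactly when all the updated lower digits are zero. A lap therefore adds one to a base-$B$ number modulo $B^{k-2}$.

Starting above $s_N$ and taking *go* $N$ times reaches another node above $s_N$, whose number is smaller by one modulo $B^{k-2}$. Repeating this visits nodes with all $B^{k-2}$ numbers. □

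The same simulation rules out efficient implicit representations of deterministic controllers, unless $\mathrm P=\mathrm{PSPACE}$.

**Proposition 9.** Given an LMDP and a state, it is PSPACE-hard to approximate, within $1/20$, the value vector at some node above that state in some fixed point of a deterministic extension. This holds with $\epsilon=1$ and $D$ polynomially bounded.

*Proof.* Take $B=1$. A NOR gate is a Clear followed by a Raise that tests whether its inputs are zero. A program of polynomial length can thus evaluate any given Boolean circuit $F$ in fresh registers, and copy the output back to the input registers by double negation.

Fix a polynomial-space machine and an input on which it halts in fewer than $2^b$ steps, with $b$ polynomially bounded. Let $F$ act on a $b$-bit timer, a configuration, and an answer bit. It always increments the timer modulo $2^b$. When the timer is zero, it records whether the configuration is accepting and then resets the configuration. Otherwise it advances the machine, leaving halting configurations unchanged.

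From any initial string, the answer bit is correct after $2^{b+1}+1$ applications of $F$ and stays correct. The contents of every node above $s_N$ result from arbitrarily many laps, so they hold the correct answer. After normalization, the answer objective has value $D/2$ for a rejected input and at least $D/2+3/16$ for an accepted one. An approximation within $1/20$ distinguishes the two cases. □

## 5 Conclusion

A restart clock makes the proper partitions assumption unnecessary. For every LMDP with positive slack, LVI on the restart extension has a unique fixed point, converges to it from every initial vector in the value range, and meets the original slack bound. The policy is computed in time polynomial in the model size, $1/\epsilon$, $1/(1-\gamma)$, and $\log(1/\rho)$. For a fixed number of objectives, a deterministic controller of polynomial size solves the equations at every node.

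These policies are not stationary on the original states, where a fixed point may not exist. Two questions remain open. One is whether the factor $m$ in the clock size is necessary. The other is whether a randomized extension with no idle nodes and at least one fixed point can be found in time polynomial in $k$.
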